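\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf\Large Extremes of Shepp statistics over convex windows\\ with dependent Gaussian input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $X$ be a stationary Gaussian field on $\R^d$, $d\ge2$, ordinary or generalized, whose spectral density behaves like $c|\xi|^{1-\alpha}$ at infinity for some $\alpha>0$. Let $M$ be the supremum of its standardized integrals over all convex subsets of a convex body with volume in $[a,b]$, $0<a<b$, and put $\gamma=\min(2\alpha,\alpha+2)$. We prove that $M$ is finite if and only if $\gamma>d-1$. In that case $\ln P(M>u)+u^2/2$ is asymptotic to a constant times $(u^2)^{(d-1)/(d-1+\gamma)}$, with $u^2\ln u$ in place of $u^2$ in this power when $\alpha=2$. The constant is the maximum of a curvature integral whose integrand is a new constant of Pickands type, and high excursions occur near its maximizers. Under Berman's condition, the maximum over a growing range of translates has a Gumbel limit. The results apply to Mat\'ern fields, fractional noise and the Gaussian free field.

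\section{Introduction}

Let $X(t)$ be a centered Gaussian process with stationary increments, and let $\sigma^2(\tau)$ be the variance of an increment of length $\tau$. The standardized Shepp statistic is
$$\sup_{\tau\in[a,b]}Z(\tau,s),\qquad Z(\tau,s)=\frac{X(s+\tau)-X(s)}{\sigma(\tau)}.$$
For its origins and its use in signal detection, see Shepp (1971) and Siegmund and Venkatraman (1995). Tan and Yang (2015) treated fractional Brownian input. Tan and Zheng (2019) obtained the following general result, together with a limit law as $T\to\infty$. Here $\Psi$ is the standard normal tail and $\mathcal H_\alpha$ is the Pickands constant.

\begin{theo}[Tan and Zheng]
Let $Z$ be a continuous centered Gaussian field on $[a,b]\times[0,T]$ with variance one and correlation $r<1$ off the diagonal. Suppose that, uniformly as $(h,k)\to0$,
$$1-r(\tau,s;\tau+h,s+k)=g(\tau)(|k|^\alpha+|h+k|^\alpha)(1+o(1)),$$
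with $\alpha\in(0,2]$ and $g>0$ continuous. Then, as $u\to\infty$,
$$P(\max Z>u)\sim T\mathcal H_\alpha^2\int_a^bg(t)^{2/\alpha}dt\;u^{4/\alpha}\Psi(u).$$
\end{theo}

The Pickands constant is squared because a window has two boundary points and each contributes one factor. Intervals are the convex subsets of the line, so the spatial form of the problem is to scan a dependent Gaussian input over all convex windows in $\R^d$. A window then has a continuum of boundary points, tied together by convexity. We ask what replaces $\mathcal H_\alpha^2$.

For finite-dimensional families of windows the theory of locally stationary fields gives the answer; see Piterbarg (1996), Chan and Lai (2006) and, for rectangles in white noise, Kabluchko (2011) and Sharpnack and Arias-Castro (2016). That theory does not cover the infinite-dimensional family of convex sets. Even finiteness is an issue: Dudley (1973, 1979) showed that white noise is bounded on the convex subsets of a cube for $d=2$ and unbounded for $d\ge3$. Entropy methods give bounds for the tail; see Adler and Samorodnitsky (1987) and Talagrand (1994). The tail is closely related to the Wills functional. Mourtada (2023) determined the logarithm of this functional up to a constant factor for any index set, and Dospolova et al. (2026) studied its growth exponent. These general results do not identify the constant or the windows that produce high values.

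We answer the question on the logarithmic scale, in every dimension $d\ge2$ and for every spectral index $\alpha>0$. The product over the two endpoints becomes the exponential of an integral, over the boundary of the window, of a function of its second fundamental form. There are two regimes. For $\alpha\le2$ the boundary points act independently, as in Theorem 1.1, and the integrand is a power of the Gauss curvature. For $\alpha>2$ they interact through a Riesz-type field on the boundary, and the exponent obeys a different formula. Every input in our class that is an ordinary random field lies in the second regime.

Several ideas are borrowed. Lifshits (1994) studied Gaussian tails through the Laplace transform of the supremum. The Gaussian form of the Wills functional and its comparison principle are taken from Vitale (1996) and Mourtada (2023). The appearance of a curvature integral as the exponential growth rate of a family of convex sets is familiar from B\'ar\'any's (1995) work on lattice polygons.

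Section 2 states the main results and Section 3 applies them. Section 4 contains the proofs. The Appendix lists the known results that we use.

\section{Main Results}

Fix $d\ge2$ and put $n=d-1$. Let $\cK$ be the space of compact convex subsets of $\R^d$ with interior points, equipped with the Hausdorff distance $d_H$. We write $|K|$ for volume, $S$ for surface measure, and $\hat h(\xi)=\int e^{-i\xi\cdot x}h(x)dx$.

{\bf Assumption A1:} $\mu$ is a symmetric, locally finite measure on $\R^d$. Outside a bounded set it has a density equal to $c|\xi|^{1-\alpha}(1+o(1))$ as $|\xi|\to\infty$, where $c,\alpha>0$.

The input is the centered Gaussian field $\{X(K),K\in\cK\}$ with
$$\E X(K)X(L)=(2\pi)^{-d}\int\widehat{1_K}\,\overline{\widehat{1_L}}\,d\mu .$$
Thus $X(K)$ is the integral over $K$ of a stationary field with spectral measure $\mu$. Its variance $\sigma^2(K)$ is finite, positive and continuous (Section 4.1). Put $Z(K)=X(K)/\sigma(K)$. Fix $D\in\cK$ and $0<a<b$ with $a<|D|$, and define
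$$\cA=\{K\in\cK:\ K\subset D,\ a\le|K|\le b\},\qquad M=\sup_{K\in\cA}Z(K).$$
All suprema are taken over countable dense subsets. The limit law requires Berman's condition.

{\bf Assumption A2:} $\sup\{|\E Z(K)Z(L+s)|:\ K,L\in\cA,\ |s|\ge t\}=o(1/\ln t)$ as $t\to\infty$.

Set
$$\gamma=\min(2\alpha,\alpha+2),\qquad \theta=\frac n{n+\gamma},\qquad
v(u)=\begin{cases}(c_\alpha u^2)^\theta,&\alpha\ne2,\\ (c_2u^2\ln u)^\theta,&\alpha=2,\end{cases}$$
where
$$c_\alpha=\frac1{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\ \ (\alpha<2),\qquad c_2=\frac2{\pi(n+4)},\qquad
c_\alpha=\frac{\Gamma(\frac\alpha2-1)}{2\sqrt\pi\,\Gamma(\frac{\alpha-1}2)}\ \ (\alpha>2).$$

We next define the constant that replaces $\mathcal H_\alpha$. For an open set $O\subset\R^n$ and a positive definite $n\times n$ matrix $Q$, let
$$\cF(O,Q)=\{\psi\in C_c(O):\ \psi(y)+\tfrac12y^\top Qy\ \text{is convex on }\R^n\}.$$
Let $\chi$ be the centered Gaussian field on $C_c(\R^n)$ with $\chi(0)=0$ and $\mathrm{Var}(\chi(\psi)-\chi(\psi'))=\cV(\psi-\psi')$, where
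$$\cV(\psi)=\int|\psi|^\alpha dy\ \ (\alpha\le2),\qquad
\cV(\psi)=(2\pi)^{-n}\int|\hat\psi(\lambda)|^2\min(|\lambda|^{2-\alpha},m)\,d\lambda\ \ (\alpha>2).$$
For $\alpha\le2$ its covariance is an integral of fractional Brownian covariances, and the cutoff $m$ plays no role. Define
\begin{equation}\label{const}
\cC_\alpha(Q)=\lim_{m\to\infty}\limsup_{T\to\infty}\frac1{T^n}\ln\E\exp\Big(\sup_{\psi\in\cF((0,T)^n,Q)}\big[\chi(\psi)-\tfrac12\cV(\psi)\big]\Big),
\end{equation}
and put $\cC_\alpha(Q)=0$ for singular $Q$. By Lemma \ref{cell}, $\cC_\alpha$ depends only on the eigenvalues of $Q$, is increasing, and satisfies
\begin{equation}\label{hom}
\cC_\alpha(sQ)=s^{\theta\min(\alpha,2)}\cC_\alpha(Q),\qquad
\cC_\alpha(Q)=\cC_\alpha(I)(\det Q)^{\alpha/(n+2\alpha)}\ \text{ if }\alpha\le2 .
\end{equation}
A convex body has a second fundamental form $Q_x$ at almost every boundary point. Put
$$J(K)=\Big(\frac c{\sigma^2(K)}\Big)^\theta\int_{\partial K}\cC_\alpha(Q_x)\,S(dx).$$

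\begin{theo}\label{T1}
Assume {\bf A1}. If $\gamma>d-1$, then $M<\infty$ a.s. If $\gamma\le d-1$, then $M=\infty$ a.s.
\end{theo}

\begin{theo}\label{T2}
Assume {\bf A1} and $\gamma>d-1$. Then $0<\cC_\alpha(Q)<\infty$ for positive definite $Q$, and $J$ is upper semicontinuous with a maximum $J_*\in(0,\infty)$ on $\cA$. As $u\to\infty$,
\begin{equation}\label{tail}
P(M>u)=\Psi(u)\exp\big((J_*+o(1))\,v(u)\big).
\end{equation}
If $\cB\subset\cA$ is closed and contains no maximizer of $J$, then $P(\sup_\cB Z>u\mid M>u)\to0$.
\end{theo}

Let $M(T)=\sup\{Z(K+s):K\in\cA,\ s\in[0,T]^d\}$. Let $w(u)$ be the probability that $Z$ exceeds $u$ on some translate of a member of $\cA$ with centroid in $[0,1]^d$.

\begin{theo}\label{T3}
Assume {\bf A1}, {\bf A2} and $\gamma>d-1$. Let $a_T=\sqrt{2d\ln T}$ and let $b_T$ solve $T^dw(b_T)=1$. Then
$$\lim_{T\to\infty}\sup_{x\in\R}\big|P\big(a_T(M(T)-b_T)\le x\big)-\exp(-e^{-x})\big|=0,$$
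and $b_T=a_T+(J_*+o(1))\,v(a_T)/a_T$.
\end{theo}

{\bf Remark 2.1:} i) At level $u$ the boundary of a window splits into about $v(u)$ cells of width $\ell=v(u)^{-1/n}$. Convexity lets each cell move by about $\ell^2$. For $\alpha<2$ such a move is felt by the wavelengths of order $\ell^2$ in the input, and for $\alpha>2$ by those of order $\ell$. At $\alpha=2$ all scales in between contribute equally, which produces the logarithm.

ii) Unlike Theorem 1.1, formula (\ref{tail}) does not give the probability up to a factor $1+o(1)$. Accordingly, the expansion of $b_T$ cannot replace its definition in Theorem \ref{T3}. We do not evaluate $\cC_\alpha$ or find the maximizers of $J$ in general.

\section{Applications}

Write $\kappa=\det Q_x$ for the Gauss curvature. We first consider integrated fields $X(K)=\int_K\zeta(x)dx$, the spatial version of Example 3.3 of Tan and Zheng (2019).

\begin{pro}\label{P1}
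Let $\zeta$ be the Mat\'ern field with spectral density $c(1+|\xi|^2)^{-\nu-d/2}$, $\nu>0$. Then Theorems \ref{T2} and \ref{T3} apply for every $d\ge2$, and $v(u)$ is a constant times $u^{(d-1)/(d+1+\nu)}$. In particular, for $d=2$ and covariance $e^{-|x|}$,
$$\ln P(M>u)=-\frac{u^2}2+(1+o(1))\,\cC_4(1)(2u^2)^{1/7}\max_{K\in\cA}\ \sigma(K)^{-2/7}\int_{\partial K}\kappa^{2/7}dS .$$
In this planar example, replace $D$ by $\rho D$ and keep $a,b$ fixed. As $\rho\to\infty$, $J_*$ is of exact order $\rho^{2/7}$ and every maximizer has diameter of exact order $\rho$.
\end{pro}

In this example, therefore, very high values come from needles as long as the domain, although the input is isotropic. We next consider self-similar inputs.

\begin{pro}\label{P2}
(i) Let $\mu(d\xi)=|\xi|^{1-2H}d\xi$, $H\in(0,1)$ (fractional noise). Then $M<\infty$ a.s. if and only if $H>(d-1)/4$. In that case Theorems \ref{T2} and \ref{T3} apply, with $\theta=n/(n+4H)$ and
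$$J(K)=\cC_{2H}(I)\,\sigma(K)^{-2\theta}\int_{\partial K}\kappa^{2H/(n+4H)}dS .$$
If $d=2$, $H>1/4$ and $H\ne1/2$, then $J$ is strictly larger on discs than on all other ellipses.

(ii) Let $d\ge3$ and $\mu(d\xi)=|\xi|^{-2}d\xi$ (Gaussian free field). Then $M<\infty$ a.s. if and only if $d\le5$. In that case Theorems \ref{T2} and \ref{T3} apply, with $v(u)=(u^2/2)^{(d-1)/(d+4)}$.
\end{pro}

\section{Proofs}

We write $\|\cdot\|$ for the norm in $L^2(P)$, $\cB$ for a compact subset of $\cK$, and $C$ for constants that do not depend on $u$. The level $u$ is always large. Put $v=v(u)$ and $\ell=v^{-1/n}$, so that
\begin{equation}\label{ell}
c_\alpha u^2\ell^{n+\gamma}=1\quad(\alpha\ne2),\qquad u^2\ell^{n+4}\ln(1/\ell)\to\pi\quad(\alpha=2).
\end{equation}

\subsection{Preliminary lemmas}

For a centered Gaussian process $Y$ on a set $A$, the logarithm of the Wills functional is
$$\Lambda(Y,A)=\sup_{A'\subset A\ \rm finite}\ln\E\exp\max_{t\in A'}\big(Y(t)-\tfrac12\|Y(t)\|^2\big).$$

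\begin{lem}\label{W}
(i) $e^{\Lambda(Y,A)}$ is increasing and subadditive in $A$, and $\Lambda(Y,A)\le\min(\ln\#A,\ \E\sup_AY)$.

(ii) Suppose that maps $\pi_j:A\to A_j$ and centered Gaussian processes $Y_j$ on $A_j$ satisfy
$$\|Y(s)-Y(t)\|^2\le\sum_j\|Y_j(\pi_js)-Y_j(\pi_jt)\|^2+\eps^2,\qquad s,t\in A.$$
Then $\Lambda(Y,A)\le\sum_j\Lambda(Y_j,A_j)+\eps\sqrt{\ln\#A}$, where the last term is absent if $\eps=0$. The same inequality holds for expected suprema.

(iii) Suppose that $A$ is bounded in the metric $\|Y(s)-Y(t)\|$ and has $\eps$-entropy at most $C\eps^{-\rho}$, with $0<\rho<2$. Then $\E\sup_AY<\infty$ and $\Lambda(sY,A)\le Cs^\rho$ for $s\ge1$.
\end{lem}

\textbf{Proof:} In (i), bound a maximum by a sum and use Theorem \ref{A1}. In (ii), take the $Y_j$ independent. Compare $Y$ with $\sum_jY_j(\pi_jt)+N_t$, where the $N_t$ are further independent $N(0,\eps^2/2)$ variables, by Theorem \ref{A1} or the Sudakov--Fernique inequality. Then bound the maximum of a sum by the sum of the maxima. In (iii), cover $A$ by balls of radius $1/s$ and apply (i) and Dudley's entropy bound in each ball. \hfill$\Box$

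\medskip
We decompose the input into scales. Choose a real radial $\varphi\in C^\infty_c(\R^d)$ supported in the unit ball, with $\int\varphi=0$ and $\int_0^\infty|\hat\varphi(te)|^2t^{\alpha-2}dt=1$ for unit vectors $e$. Put $\varphi_t=t^{-d}\varphi(\cdot/t)$. For a white noise $W$ and an interval $I\subset(0,1]$, define
$$Y_I(K)=\int_{\R^d\times I}t^{\alpha/2-1}(\varphi_t*1_K)(x)\,W(dx,dt),\qquad Y=Y_{(0,1]}.$$
Disjoint intervals give independent fields. The spectral density of $Y$ is $f_0(\xi)=\int_0^1|\hat\varphi(t\xi)|^2t^{\alpha-2}dt$, which is continuous and asymptotic to $|\xi|^{1-\alpha}$.

Let $K,L\in\cB$, $d_H(K,L)\le\delta$ and $h_t=\varphi_t*(1_K-1_L)$. The set $K\triangle L$ lies within distance $\delta$ of $\partial K$, so it meets any ball of radius $t$ in volume at most $Ct^n\min(t,\delta)$. Hence, for every multi-index $q$,
\begin{equation}\label{der}
t^{|q|}\,|\partial^q_{x,t}h_t(x)|\le C_q\min(1,\delta/t).
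\end{equation}
Since $\int\varphi=0$, the function $h_t$ vanishes outside the $t$-neighborhood of $\partial K\cup\partial L$, which has volume at most $Ct$. Thus
\begin{equation}\label{var}
\|Y_I(K)-Y_I(L)\|^2\le C\int_It^{\alpha-1}\min(1,\delta/t)^2dt .
\end{equation}
In the same way $\|Y(K)\|<\infty$. By {\bf A1}, $X$ is therefore well defined and continuous in $L^2(P)$. The functions $\widehat{1_K}$ are analytic, so $\sigma(K)>0$ and $|\E Z(K)Z(L)|<1$ for $K\ne L$.

We use the following \emph{box decomposition}. Let $I=(t/2,t]$ and $\delta\le2t^2$. Let $K$ range over a fixed $d_H$-ball of radius $t^2$, and let $d_H(K,L)\le\delta$. Then $u(Y_I(K)-Y_I(L))$ is a sum of independent contributions from a fixed collection of at most $Ct^{-n}$ boxes, each the product of a cube of side $t$ with $I$. By (\ref{der}), rescaling a box to $[0,1]^{d+1}$ turns its contribution into
\begin{equation}\label{box}
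u\,t^{(n+\alpha)/2-1}\delta\int g\,dW,
\end{equation}
where, for each $q$, the function $g$ lies in a fixed ball of $C^q([0,1]^{d+1})$. By Theorem \ref{A3}, Lemma \ref{W}(iii) applies to $\int g\,dW$ with $\rho$ as small as we wish.

\begin{lem}\label{coarse}
For $R\ge1$ we have $\Lambda(uY_{(R\ell,1]},\cB)\le CR^{-n/2}v$, with $C$ independent of $R$.
\end{lem}

\textbf{Proof:} Let $t=2^{-j}\ge R\ell$. Cover $\cB$ by $\exp(Ct^{-n})$ balls of radius $t^2$. In each ball use the box decomposition, with $L$ the center and $\delta=t^2$. By (\ref{ell}) and $\gamma\le\alpha+2$, the factor in (\ref{box}) is at most $C(t/\ell)^{(n+\alpha+2)/2}$. For small $\rho$, Lemma \ref{W} gives
$$\Lambda(uY_{(t/2,t]},\cB)\le Ct^{-n}(t/\ell)^{n/2}.$$
Sum over $t$, using Lemma \ref{W}(ii). \hfill$\Box$

\begin{lem}\label{fine}
Let $\gamma>n$ and $R\ge1$. There is $p>0$ such that, for every $\eta\in(0,1]$,
$$\limsup_{u\to\infty}\ \frac uv\ \E\sup_{K,L\in\cB,\ d_H(K,L)\le\eta\ell^2}\big(Y_{(0,R\ell]}(K)-Y_{(0,R\ell]}(L)\big)\le C_R\,\eta^p .$$
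\end{lem}

\textbf{Proof:} Put $\delta_0=\eta\ell^2$. The $\delta$-entropy of $\cB$ is at most $C\delta^{-n/2}$. By (\ref{var}), increments at distance $\delta$ have variance at most $C\delta^\alpha$ if $\alpha<2$, and at most $C\delta^2\ln(1/\delta)$ if $\alpha=2$. Chaining bounds the expectation by $C\delta_0^{(\gamma-n)/4}$, multiplied by $\sqrt{\ln(1/\delta_0)}$ if $\alpha=2$. Together with (\ref{ell}), this settles the case $\alpha\le2$.

For $\alpha>2$ we treat each $I=(t/2,t]$, $t=2^{-j}R\ell$, separately. Increments of $Y_I$ at distance $\delta$ have standard deviation at most $Ct^{\alpha/2-1}\delta$. Chain along nets of mesh $\delta=2^{-k}\delta_0$ as long as $\delta\ge t^2$. Each step costs at most $Ct^{\alpha/2-1}\delta^{1-n/4}$.

There remain the pairs at distance at most $\delta_1=2\min(\delta_0,t^2)$. When $K$ ranges over one ball of radius $t^2$, the box decomposition bounds their expected supremum by $Ct^{\alpha/2-1}\delta_1t^{-n/2}$. By Gaussian concentration, maximizing over the $\exp(Ct^{-n})$ balls adds a term of the same order. The whole expectation is therefore at most
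$$C\sum_{t=2^{-j}R\ell}\ \sum_{\delta=2^{-k}\delta_0}t^{\alpha/2-1}\delta\,\max(\delta,t^2)^{-n/4}.$$
Since $\alpha>2$ and $\alpha+2>n$, there is $\rho\in[0,n/4]$ with $\rho<1$ and $\alpha-2-n+4\rho>0$. Using $\max(\delta,t^2)^{-n/4}\le\delta^{-\rho}t^{2\rho-n/2}$, we bound the sum by $C_R\eta^{1-\rho}\ell^{(\alpha+2-n)/2}$. By (\ref{ell}) this is at most $C_R\eta^{1-\rho}v/u$. \hfill$\Box$

\medskip
Let $U\subset\cB$, let $\mathcal N\subset U$ be an $\eta\ell^2$-net, and let $\pi K\in\mathcal N$ be nearest to $K$. Split $Y_{(0,R\ell]}(K)$ into its value at $\pi K$ and a remainder, and use $\|x+y\|^2\le(1+\tau)\|x\|^2+(1+1/\tau)\|y\|^2$. If $\gamma>n$ and $\tau>0$, the three lemmas give, for large $u$,
\begin{equation}\label{net}
\Lambda(uY,U)\le\Lambda\big(\sqrt{1+\tau}\,uY_{(0,R\ell]},\mathcal N\big)+\big(CR^{-n/2}+C_R\sqrt{1+1/\tau}\,\eta^p\big)v .
\end{equation}
We can choose $\ln\#\mathcal N\le C\eta^{-n/2}v$. Taking $R=\eta=\tau=1$ yields
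\begin{equation}\label{apriori}
\Lambda(uY,\cB)\le Cv\qquad(\gamma>n).
\end{equation}

\begin{lem}\label{transfer}
For every $\eps>0$ there is a centered Gaussian process $G$ on $\cB$ with $\E\sup G<\infty$ and $\Lambda(uG,\cB)=o(v)$, such that
$$\big|\sigma(K)\sigma(L)\|Z(K)-Z(L)\|^2-c\|Y(K)-Y(L)\|^2\big|\le\eps\|Y(K)-Y(L)\|^2+\|G(K)-G(L)\|^2 .$$
\end{lem}

\textbf{Proof:} We have $\sigma(K)\sigma(L)\|Z(K)-Z(L)\|^2=\|X(K)-X(L)\|^2-(\sigma(K)-\sigma(L))^2$. Outside a large cube, the density of $\mu$ differs from $cf_0$ by at most $\eps f_0$. Let $X_0$ have as spectral measure the restriction of $\mu+cf_0\,d\xi$ to that cube. Put $G(K)=X_0(K)+\sigma(K)N$, with $N$ an independent standard normal variable. On the cube, the functions $\widehat{1_K}$, $K\in\cB$, are bounded in every $C^q$ norm. So Lemma \ref{W}(iii) applies to $G$ with arbitrarily small $\rho$. \hfill$\Box$

\medskip
We need a finite-range version of $\chi$. For $\alpha\le2$ put $\cV_R=\cV$. For $\alpha>2$ put
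$$\cV_R(\psi)=\frac1{c_\alpha}\int_0^Rt^{\alpha-2}\int_{\R^n\times\R}\Big(\int_{\R^n}\varphi_t(y-y',z)\psi(y')dy'\Big)^2dy\,dz\,dt .$$
Let $\chi_R$ be the corresponding field. It is additive over disjoint supports. Its restrictions to functions supported in sets at mutual distance at least $2R$ are independent.

\begin{lem}\label{cell}
For positive definite $Q$ there is $\cC^R(Q)\in(0,\infty]$ such that
$$\Lambda(\chi_R,\cF(TO,Q))/|TO|\to\cC^R(Q)\qquad(T\to\infty)$$
for every bounded open convex $O$. Moreover $\cC^R(Q)\uparrow\cC_\alpha(Q)$ as $R\to\infty$, and multiplying all the $\cV_R$ by $s>0$ multiplies this last limit by $s^\theta$. The function $\cC_\alpha$ is increasing and rotation invariant, and it satisfies (\ref{hom}).
\end{lem}

\textbf{Proof:} The set function $F(O)=\Lambda(\chi_R,\cF(O,Q))$ is positive, increasing and translation invariant. Convexity is a local property, so $F$ is superadditive over sets at distance at least $2R$. Packing with separated cubes shows that
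$$\liminf_{T\to\infty}\frac{F(TO)}{|TO|}\ge\cC^R(Q):=\sup_T\frac{F((0,T)^n)}{(T+2R)^n}.$$
For cubes this gives the limit. For general $O$ and finite $\cC^R(Q)$, place $O$ in a cube $O'$, pack $T(O'\setminus O)$ with separated cubes, and subtract their contribution from $F(TO')$.

If $\psi=r^{-2}\tilde\psi(r\,\cdot)$, then $\psi\in\cF(O,Q)$ if and only if $\tilde\psi\in\cF(rO,Q)$, and $r^{n+\gamma}\cV_R(\psi)=\cV_{rR}(\tilde\psi)$. This proves the scaling property of $\lim_R\cC^R$.

For $\alpha>2$, Plancherel's theorem gives $\cV_R(\psi)=(2\pi)^{-n}\int|\hat\psi|^2g_R$, where
$$g_R(\lambda)=\frac1{2\pi c_\alpha}\int_0^Rt^{\alpha-3}\int_\R|\hat\varphi(t\lambda,z)|^2dz\,dt .$$
This function is bounded and continuous. As $R\to\infty$ it increases to
$$\frac1{2\pi c_\alpha}\int_\R(|\lambda|^2+z^2)^{(1-\alpha)/2}dz=|\lambda|^{2-\alpha},$$
and $g_R(\lambda)|\lambda|^{\alpha-2}$ depends only on $R|\lambda|$. Hence, given $R$, we have $g_R\le\min(|\lambda|^{2-\alpha},m)$ for large $m$. Given $m$ and $\eps>0$, we have $\min(|\lambda|^{2-\alpha},m)\le(1+\eps)g_R$ for large $R$. Comparison and scaling now identify $\lim_R\cC^R$ with (\ref{const}).

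Monotonicity is clear, and rotation invariance follows by taking $O$ to be a ball. The first formula in (\ref{hom}) follows from $\cF(O,sQ)=s\cF(O,Q)$. For $\alpha\le2$, the substitution $\psi=\tilde\psi(Q^{1/2}\cdot)$ multiplies volumes by $(\det Q)^{1/2}$ and gives $\cV(\psi)=(\det Q)^{-1/2}\cV(\tilde\psi)$. The second formula follows, since $(1-\theta)/2=\alpha/(n+2\alpha)$. \hfill$\Box$

\medskip
We now turn to the boundary of a fixed $K_0\in\cK$. Let $0<\eps<1/6$. At a point $x_j\in\partial K_0$ where $Q_j=Q_{x_j}$ exists, use orthonormal coordinates $(y,z)\in\R^n\times\R$, centered at $x_j$, with $z$ along the inner normal. Given a radius $r_j$, put
$$q_j(y)=\tfrac12y^\top Q_jy,\qquad B_j=\{|y|<r_j\},\qquad \cZ_j=(1+2\eps)B_j\times(-4\eps r_j,4\eps r_j).$$
Call $K$ \emph{flat} in this chart if $K\cap\cZ_j=\{z\ge f_{j,K}(y)\}\cap\cZ_j$, where $f_{j,K}$ is convex, $\eps$-Lipschitz and bounded in absolute value by $2\eps r_j$.

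\begin{lem}\label{atlas}
Let finitely many integrable functions $h\ge0$ on $\partial K_0$ be given, among them $h=1$. There are finitely many charts with disjoint cylinders $\cZ_j$ and radii $r_j<\eps$, and a neighborhood $U$ of $K_0$, such that:

(a) every $K\in U$ is flat in every chart, $|f_{j,K}-q_j|<\eps^2r_j^2/2$, and $S(\partial K)\le S(\partial K_0)+\eps$;

(b) $f_{j,K_0}$ and $q_j$ are $(\eps/2)$-Lipschitz on $(1+2\eps)B_j$;

(c) $|\sum_jh(x_j)|B_j|-\int h\,dS|\le C\eps(1+\int h\,dS)$ for each given $h$, with $C$ depending only on $d$.
\end{lem}

\textbf{Proof:} At almost every $x\in\partial K_0$ the boundary is the graph of a convex function $\frac12y^\top Q_xy+o(|y|^2)$, and $x$ is a Lebesgue point of each $h$. At such a point and for all small $r$, the chart conditions in (a) and (b) hold for $K_0$ with room to spare, on a slightly larger cylinder. The cylinder lies in the ball of center $x$ and radius $(1+3\eps)r$. The integral of $h$ over this ball is $((1+3\eps)^nh(x)+o(1))|\{|y|<r\}|$ as $r\to0$.

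The Vitali--Besicovitch theorem provides finitely many disjoint such balls that cover all but an arbitrarily small part of $\partial K_0$. This gives (c). Convergence of convex bodies implies locally uniform convergence of the graphs, upper semicontinuity of their slopes, and convergence of surface areas. This gives $U$. \hfill$\Box$

\medskip
We call such a system an \emph{$\eps$-atlas}. Below, $\omega(\eps)$ denotes quantities that tend to $0$ with $\eps$. They may depend on $K_0$ and on parameters fixed before $\eps$, but not on the atlas or on $u$.

\begin{lem}\label{local}
Fix $A,R\ge1$ and an $\eps$-atlas. Let $K,L\in\cB$ be flat in all charts, with $d_H(K,L)\le A\ell^2$. Put $\Delta_j(y)=\ell^{-2}(f_{j,L}-f_{j,K})(\ell y)1_{B_j}(\ell y)$. For large $u$, uniformly in $K$ and $L$,
$$u^2\|Y_{(0,R\ell]}(K)-Y_{(0,R\ell]}(L)\|^2-\sum_j\cV_R(\Delta_j)\ge-\omega(\eps)v .$$
If $K,L\in U$, the left side is also at most $\omega(\eps)v$.
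\end{lem}

\textbf{Proof:} Let $\delta=A\ell^2$ and $h_t=\varphi_t*(1_K-1_L)$. The first term equals $u^2\int_0^{R\ell}t^{\alpha-2}\int h_t^2\,dx\,dt$. By (\ref{ell}),
\begin{equation}\label{size}
u^2\int_0^{R\ell}t^{\alpha-1}\min(1,\delta/t)^2dt\le Cv .
\end{equation}
Put $\cZ_j'=B_j\times(-3\eps r_j,3\eps r_j)$. The $t$-neighborhood of $\partial K$ has volume at most $2tS(\partial K)+Ct^2$, of which at least $2t|B_j|$ lies in $\cZ_j'$. The same holds for $L$. If $K,L\in U$, the support of $h_t$ outside $\bigcup\cZ_j'$ thus has volume at most $Ct(\eps+t)$. By (\ref{der}) and (\ref{size}), this part contributes at most $C\eps v$. Its contribution is always nonnegative.

Since $\sum_j|B_j|\le C$, it remains to prove, in each chart, that
\begin{equation}\label{chart}
\Big|u^2\int_0^{R\ell}t^{\alpha-2}\int_{\cZ_j'}h_t^2\,dx\,dt-\cV_R(\Delta_j)\Big|\le\omega(\eps)|B_j|v+o(v).
\end{equation}
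Write $f=f_{j,K}$ and $g=f_{j,L}-f_{j,K}$, so that $|g|\le2\delta$ on $(1+\eps)B_j$. We evaluate $h_t$ at $x=(y,f(y)+z)$, $y\in B_j$.

\emph{Case $\alpha<2$.} In the ball of radius $t$ about $x$, replace $K$ and $L$ by the horizontal half-spaces at heights $f(y)$ and $f(y)+g(y)$. This changes them by volume at most $C\eps t^d$. Let $h_t^0(y,z)$ be the resulting convolution. Both $h_t$ and $h_t^0$ are $O(\min(1,\delta/t))$, they differ by $O(\min(\eps,\delta/t))$, and for each $y$ they vanish off a set of $z$ of length $O(t)$. The replacement therefore costs at most
$$Cu^2|B_j|\delta^\alpha\int_0^\infty s^{\alpha-1}\min(1,1/s)\min(\eps,1/s)\,ds=\omega(\eps)|B_j|v .$$
By Plancherel's theorem on the line,
$$\int_0^\infty t^{\alpha-2}\int_\R(h_t^0)^2dz\,dt=\frac1{2\pi}\int_\R|e^{isg(y)}-1|^2|s|^{-1-\alpha}ds=c_\alpha|g(y)|^\alpha .$$
The range $t>R\ell$ contributes $O(\delta^2\ell^{\alpha-2})=o(\delta^\alpha)$ to this integral. Now (\ref{ell}) gives (\ref{chart}).

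\emph{Case $\alpha\ge2$.} We have
$$h_t(x)=\int dy'\int_0^{g(y')}\varphi_t\big(y-y',\,z+f(y)-f(y')-z'\big)dz' .$$
Put $h_t^1(y,z)=\int\varphi_t(y-y',z)g(y')dy'$. For $t\ge\delta$, both functions are $O(\delta/t)$ and vanish for $|z|>Ct$, and they differ by $O((\eps+\delta/t)\delta/t)$. Hence
$$\Big|\int_{\cZ_j'}h_t^2-\int_{B_j\times\R}(h_t^1)^2\Big|\le C|B_j|\Big(\eps+\frac\delta t\Big)\frac{\delta^2}t .$$
Integrated against $u^2t^{\alpha-2}dt$ over $[\delta,R\ell]$, this is at most $C\eps|B_j|v+o(v)$. The range $t<\delta$ contributes $O(u^2\delta^\alpha)=o(v)$ for $h_t$.

If $\alpha>2$, the range $t<\delta$ is equally negligible for $h_t^1$. Replacing $g$ by $g1_{B_j}$ and integrating over all $y$ affects only a strip of width $O(\ell)$, at cost $o(v)$. What remains is $c_\alpha u^2\ell^{n+\gamma}\cV_R(\Delta_j)=\cV_R(\Delta_j)$.

If $\alpha=2$, note that the Laplacians of $f_{j,K}$ and $f_{j,L}$ are positive measures of bounded mass. Integration by parts against a cutoff gives $\int_{(1+\eps/2)B_j}|\nabla g|^2=O(\delta)$, with a constant depending on the chart. Put $h_t^2(y,z)=g(y)\int\varphi_t(y',z)dy'$, where the superscript is an index. In $L^2(B_j\times\R)$, the functions $h_t^1$ and $h_t^2$ have norms $O(\delta/\sqrt t)$ and their difference has norm $O(\sqrt{t\delta})$. Their squared norms thus differ by $O(\delta^{3/2})$, at total cost $O(u^2\ell^4)=o(v)$. By the normalization of $\varphi$, the squared norm of $h_t^2$ is $(\pi t)^{-1}\int_{B_j}g^2$. Integrating over $[\delta,R\ell]$ and using (\ref{ell}) gives (\ref{chart}). \hfill$\Box$

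\begin{lem}\label{embed}
Fix $A,R\ge1$ and an $\eps$-atlas. For some of the charts choose positive definite $P_j\le Q_j-\eps I$. Consider families $\psi=(\psi_j)$ with $\psi_j\in\cF((1-2\eps)\ell^{-1}B_j,P_j)$, whose sup norms and Lipschitz constants are at most $A$. For large $u$ there are $K_\psi\in\cK$ with $d_H(K_\psi,K_0)\le\eps$ and
$$\sum_j\cV_R(\psi_j-\psi_j')\le u^2\|Y(K_\psi)-Y(K_{\psi'})\|^2+\omega(\eps)v .$$
\end{lem}

\textbf{Proof:} Put $q_j^-=q_j-\frac\eps2(|y|^2-(1-\eps)r_j^2)$. Its Hessian is $Q_j-\eps I$. By Lemma \ref{atlas}(a), it exceeds $f_{j,K_0}$ on $(1-2\eps)B_j$ and is smaller than $f_{j,K_0}$ off $B_j$. Hence
$$\max(f_{j,K_0},q_j^-)+\ell^2\psi_j(\cdot/\ell)$$
is convex and equals $f_{j,K_0}$ off $B_j$. In each chosen cylinder, replace $K_0$ by the region above this graph. The result $K_\psi$ is compact, connected and locally convex, hence convex. For large $u$ it is flat in all charts and within distance $\eps$ of $K_0$. Also $d_H(K_\psi,K_{\psi'})\le2A\ell^2$. Apply Lemma \ref{local}. \hfill$\Box$

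\subsection{Proof of Theorem 2.1}

If $\gamma>n$, then (\ref{apriori}) and Lemma \ref{transfer} give $\Lambda(uZ,\cA)<\infty$. So $M<\infty$ a.s.

Let $\gamma\le n$. The maximum of finitely many $Z(K)$ has variance at most one, so it suffices to show that $\E M=\infty$. By Lemma \ref{transfer}, it is enough to show that $\E\sup_\cA Y=\infty$.

Choose a smooth $K_0$ in the interior of $\cA$, and a positive multiple $P$ of $I$, such that $Q_x\ge2P$ everywhere. Fix $R$ and a finite $\cE\subset\cF((0,1)^n,P)$ with $e=\E\max_\cE\chi_R>0$. Take an $\eps$-atlas and pack the sets $(1-2\eps)\ell^{-1}B_j$ with unit cubes. Their total number $k$ lies between two positive multiples of $v$ that depend only on $K_0$. Place an arbitrary member of $\cE$ in each cube. By additivity of $\chi_R$, Lemma \ref{embed} and Lemma \ref{W}(ii),
$$u\,\E\sup_\cA Y\ge ke-\sqrt{\omega(\eps)\,v\,k\ln\#\cE}\ge ke/2$$
for small $\eps$ and large $u$. If $\gamma<n$, or if $\gamma=n$ and $\alpha=2$, then $v/u\to\infty$ and we are done.

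In the remaining case $\gamma=n$, $\alpha\ne2$, the ratio $v/u$ is constant. We show that $e$ can be made arbitrarily large. If $\alpha<2$, put $\chi_\infty=\chi$. If $\alpha=n-2>2$, let $\chi_\infty$ be the limit of $\chi_R$ as $R\to\infty$. It has spectral density $|\lambda|^{4-n}$ and covariance kernel $C|y|^{-4}$. Write $\cF_N=\cF((0,N)^n,P)$. It suffices to prove that $e_1=\E\sup_{\cF_1}\chi_\infty$ is infinite.

Suppose that it is finite. Let $\cF_N'\subset\cF_N$ consist of the sums of one translated member of $\cF_1$ in each of the $N^n$ unit cubes. The expected supremum over $\cF_N'$ is $N^ne_1$ by additivity. That over $\cF_N$ is $N^{(n+\gamma)/2}e_1=N^ne_1$ by scaling. So the two suprema are a.s. equal.

The tail of a finite Gaussian supremum determines the maximal variance, so the two classes have the same maximal variance. For $\cF_N$ it is a positive constant times $N^{2n}$. The members of $\cF_N'$ are bounded uniformly in $N$, so their variances are $O(N^n)$ if $\alpha<2$ and $O(N^{2n-4})$ if $\alpha>2$. This is a contradiction for large $N$. \hfill$\Box$

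\subsection{Proof of Theorem 2.2}

Assume $\gamma>n$, and put $J_0(K)=\int_{\partial K}\cC_\alpha(Q_x)\,dS$.

\begin{lem}\label{lower}
For every neighborhood $U'$ of $K_0$ we have $\liminf_u\Lambda(uY,U')/v\ge J_0(K_0)$.
\end{lem}

\textbf{Proof:} Enumerate the rational pairs $(P_i,p_i)$ with $P_i$ positive definite and $0<p_i<\cC_\alpha(P_i)$. Put
$$h_N(x)=\max\{p_i:\ i\le N,\ P_i+I/N\le Q_x\},\qquad\max\emptyset=0.$$
By monotonicity and homogeneity, $h_N(x)\uparrow\cC_\alpha(Q_x)$. Fix $N$. Lemma \ref{cell} provides $R$, $T$ and finite sets $\cE_i\subset\cF((0,T)^n,P_i)$ with $\Lambda(\chi_R,\cE_i)\ge p_i(T+2R)^n$ for $i\le N$.

Now take a small $\eps<1/N$ and an $\eps$-atlas for $h_N$. In each chart with $h_N(x_j)>0$, let $i$ attain the maximum. Pack $(1-2\eps)\ell^{-1}B_j$ with cubes of side $T$ separated by gaps $2R$, and place an arbitrary member of $\cE_i$ in each cube. This gives at most $e^{Cv}$ families $\psi$, with $C$ independent of $\eps$. Distinct cubes are independent under $\chi_R$. So Lemmas \ref{embed} and \ref{W}(ii) yield
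$$\liminf_u\Lambda(uY,U')/v\ge(1-2\eps)^n\sum_jh_N(x_j)|B_j|-\omega(\eps).$$
Let $\eps\to0$ and then $N\to\infty$. \hfill$\Box$

\medskip
Applied to a ball, this lemma and (\ref{apriori}) show that $\cC_\alpha(I)<\infty$. By monotonicity and homogeneity, $\cC_\alpha$ is then finite and continuous on positive definite matrices. Since $\theta<1/2$, its degree of homogeneity is less than one. Therefore
\begin{equation}\label{dom}
\cC_\alpha(Q+\eps I)\le C\det(I+Q)\qquad(Q\ge0,\ 0\le\eps\le1).
\end{equation}
The right side is integrable over $\partial K_0$ by Theorem \ref{A4}.

\begin{lem}\label{entropy}
For a ball $O\subset\R^n$, the $\rho$-entropy of $\cF(O,Q)$ in the sup norm is at most $C|O|\sqrt{\det Q}\,\rho^{-n/2}$, where $C$ depends only on $n$.
\end{lem}

\textbf{Proof:} After a linear change of variables, $Q=I$ and the domain is an ellipsoid of volume $|O|\sqrt{\det Q}$. Let $s$ be its shortest semiaxis. Convexity along lines parallel to that axis gives $|\psi|\le s^2/2$. Cover the ellipsoid by $C|O|\sqrt{\det Q}\,s^{-n}$ cubes of side $s$. For a cube with center $y_0$, the function $\psi+|y-y_0|^2/2$ is convex and bounded by $Cs^2$ on the doubled cube. So it is $Cs$-Lipschitz on the cube itself. By Theorem \ref{A3}, each cube contributes at most $C(s^2/\rho)^{n/2}$. \hfill$\Box$

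\begin{lem}\label{upper}
We have $\inf_U\limsup_u\Lambda(uY,U)/v\le J_0(K_0)$, where $U$ runs over the neighborhoods of $K_0$.
\end{lem}

\textbf{Proof:} Let $\cB$ be a compact neighborhood of $K_0$ and let $\tau>0$. Choose $R$ and then $\eta$ so that the last term of (\ref{net}) is at most $\tau v$. Choose $A$ so that $\cB$ is covered by $e^{\tau v}$ sets of diameter at most $A\ell^2$. Then take an $\eps$-atlas for the functions $\cC_\alpha(Q_x+\eps I)1_{\{\det Q_x>0\}}$ and $\det(I+Q_x)$, with $U\subset\cB$. By (\ref{net}),
\begin{equation}\label{red}
\Lambda(uY,U)\le2\tau v+\sup_{\mathcal N}\Lambda\big(\sqrt{1+\tau}\,uY_{(0,R\ell]},\mathcal N\big).
\end{equation}
Here $\mathcal N$ runs over the subsets of $U$ with diameter at most $A\ell^2$ and $\ln\#\mathcal N\le C\eta^{-n/2}v$.

Put $q_j^+=q_j+\frac\eps2(|y|^2-(1+\eps)r_j^2)$. For $K\in U$ we have $f_{j,K}>q_j^+$ on $B_j$, and $f_{j,K}<q_j^+$ where $|y|^2\ge(1+2\eps)r_j^2$. Since $\max(f_{j,K},q_j^+)$ is convex,
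$$\psi_j^K:=\ell^{-2}(f_{j,K}-q_j^+)_+(\ell\,\cdot)\ \in\ \cF^j:=\cF\big((1+\eps)\ell^{-1}B_j,\ Q_j+\eps I\big).$$
For $K,L\in\mathcal N$, the difference $\psi_j^L-\psi_j^K$ is bounded by $2A$. It equals $\Delta_j$ off a set of volume $C\eps|B_j|v$.

If $Q_j$ is singular, we further replace $\psi_j^K$ by a nearest point of a net of $\cF^j$ with mesh $\eps^{1/(2n)}$. In this case $\det(Q_j+\eps I)\le\eps\det(I+Q_j)$. By Lemma \ref{entropy}, the logarithm of the size of the net is at most $C\eps^{1/4}\det(I+Q_j)|B_j|v$. These bounds sum to at most $C\eps^{1/4}v$.

The functional $\cV_R$ is either $\int|\psi|^\alpha$ or a quadratic form bounded by $C_R\int\psi^2$. So in every chart
$$|\cV_R(\psi_j^L-\psi_j^K)-\cV_R(\Delta_j)|\le\omega(\eps)|B_j|v .$$
By Lemmas \ref{local} and \ref{W}, the supremum in (\ref{red}) is thus at most
$$\sum_{j:\ \det Q_j>0}\Lambda\big(\sqrt{1+\tau}\,\chi_R,\cF^j\big)+\omega(\eps)v .$$
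Lemma \ref{cell} now gives
$$\limsup_u\frac{\Lambda(uY,U)}v\le2\tau+\omega(\eps)+(1+\tau)^\theta(1+\eps)^n\sum_{j:\ \det Q_j>0}\cC_\alpha(Q_j+\eps I)|B_j| .$$
As $\eps\to0$, the sum tends to $J_0(K_0)$, by Lemma \ref{atlas}(c), (\ref{dom}) and dominated convergence. Finally let $\tau\to0$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.2:} The function $\sigma$ is continuous and $v(su)\sim s^{2\theta}v(u)$. So Lemmas \ref{transfer}, \ref{lower} and \ref{upper} give, for every $K_0\in\cK$,
$$\inf_U\liminf_u\frac{\Lambda(uZ,U)}v=\inf_U\limsup_u\frac{\Lambda(uZ,U)}v=J(K_0)<\infty ,$$
where $U$ runs over the open neighborhoods of $K_0$. This formula shows that $J$ is upper semicontinuous. With a finite cover and Lemma \ref{W}(i), it also gives, for every compact $\cB$,
\begin{equation}\label{LD}
\sup_{\mathrm{int}\,\cB}J\le\liminf_u\frac{\Lambda(uZ,\cB)}v\le\limsup_u\frac{\Lambda(uZ,\cB)}v\le\max_\cB J .
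\end{equation}

We check that the two ends agree for the compact set $\cA$. Let $K\in\cA$. If $|K|>a$, shrink $K$ slightly about an interior point. This gives interior points of $\cA$ at which $J$ tends to $J(K)$.

If $|K|=a$, choose points $z_k\in D\setminus K$ converging to some $z\in\partial K$, and let $K_k$ be the convex hull of $K\cup\{z_k\}$. For large $k$ we have $K_k\in\cA$ and $|K_k|>a$. Let $x\ne z$ be a boundary point of $K$ with $Q_x$ positive definite. The tangent plane at $x$ meets $K$ only in $x$, so $z$ lies strictly on its inner side. For large $k$, the bodies $K_k$ and $K$ therefore coincide near $x$. Fatou's lemma gives $\liminf J(K_k)\ge J(K)$.

Hence $\Lambda(uZ,\cA)/v\to J_*$. Also $J_*>0$, because $\cA$ contains smooth bodies of positive curvature.

We pass to probabilities. Since $e^{\Lambda(uZ,\cB)}=e^{-u^2/2}\E e^{u\sup_\cB Z}$, Markov's inequality and (\ref{LD}) give
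\begin{equation}\label{up}
\ln P\big(\sup\nolimits_\cB Z>u\big)\le-u^2/2+\big(\max\nolimits_\cB J+o(1)\big)v .
\end{equation}
For the lower bound put $s=u-u^{2/3}$. Then
$$e^{\Lambda(sZ,\cA)}\le1+s\int_0^\infty e^{-(x-s)^2/2}\,e^{x^2/2}P(M>x)\,dx .$$
By Theorem \ref{A2}, the factor $e^{x^2/2}P(M>x)$ is at most $P(M>u)/\Psi(u)$ for $x\le u$, and at most $e^{x\E M}$ for $x>u$. The range $x>u$ thus contributes $o(1)$, and
$$e^{\Lambda(sZ,\cA)}\le2+\sqrt{2\pi}\,u\,P(M>u)/\Psi(u).$$
Since $v(s)\sim v(u)$ and $\ln u=o(v)$, this proves (\ref{tail}). A closed $\cB\subset\cA$ without maximizers has $\max_\cB J<J_*$, so the last assertion follows from (\ref{up}). \hfill$\Box$

\subsection{Proof of Theorem 2.3}

For $O\subset\R^d$, let $M_O$ be the supremum of $Z$ over the translates of members of $\cA$ with centroid in $O$. Thus $w(u)=P(M_{[0,1]^d}>u)$. We have $P(M>u)\le Cw(u)$, and $J$ is translation invariant. So (\ref{tail}) and (\ref{up}) give
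$$\ln w(u)=-u^2/2+(J_*+o(1))v(u).$$
The function $w$ decreases while $w/\Psi$ increases, so $w$ is continuous. Hence $b_T$ exists and has the stated expansion.

Put $z=\Psi^{-1}(w(u))$, so that $z\sim u$. For $x\ge0$, Theorem \ref{A2} gives
$$\frac{\Psi(u+x/u)}{\Psi(u)}\le\frac{w(u+x/u)}{w(u)}\le\frac{\Psi(z+x/u)}{\Psi(z)} .$$
Both bounds tend to $e^{-x}$. Consequently, for each $x\in\R$ and $u=b_T+x/a_T$, we have $T^dw(u)\to e^{-x}$. Fix this $u$ and write $w=w(u)$.

Consider two sets of diameter at most $\sqrt d$, at distance at least $\eta>0$ from each other. By {\bf A2} and compactness, the correlations between the corresponding windows are bounded in absolute value by some $\varrho=\varrho(\eta)<1$. Theorem \ref{A2}, applied to the sums $Z(K)+Z(L)$, bounds the probability that both suprema reach $u$ by
\begin{equation}\label{pair}
\exp\big(-(u-C)^2/(1+\varrho)\big)=o(w).
\end{equation}
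Let $\eta=1/(2k)$, with $k$ an integer. The unit cube contains $k$ separated slabs of thickness $\eta$. By Bonferroni's inequality and (\ref{pair}), each has exceedance probability at most $(2\eta+o(1))w$.

Let $M_i=M_{i+[0,1-\eta]^d}$ for $i\in\mathbb Z^d\cap[0,T]^d$. The slab estimate gives
$$P(M_i>u)=(1+O(\eta))w,\qquad P(M(T)\le u)=P(\max_iM_i\le u)+O(\eta)+o(1).$$
Here the $O(T^{d-1})$ cubes near the boundary of $[0,T]^d$ are absorbed in $o(1)$. It remains to show that the $M_i$ may be treated as independent.

Let $0<h<1$. Take a smooth decreasing $\phi$ that equals $1$ on $(-\infty,u]$ and $0$ on $[u+h/u,\infty)$, with $|\phi'|\le2u/h$. By Theorem \ref{A2}(iii), $P(u<M_i\le u+h/u)\le Chw$. So replacing $\prod1_{\{M_i\le u\}}$ by $\prod\phi(M_i)$ changes the expectation by $O(h)$, whatever the dependence between blocks.

Multiply all covariances between distinct blocks by $t\in[0,1]$, and differentiate $\E\prod\phi(M_i)$ in $t$. Do this first for finite index sets and smooth approximations of the maxima, whose partial derivatives are nonnegative and sum to one. In the limit,
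\begin{equation}\label{Ber}
\Big|\E\prod_i\phi(M_i)-\prod_i\E\phi(M_i)\Big|\le\frac{4u^2}{h^2}\sum_{i\ne j}\varrho_{ij}\,p_{ij}.
\end{equation}
Here $\varrho_{ij}$ is the largest absolute correlation between blocks $i$ and $j$, and $p_{ij}$ is the supremum over $t$ of the probability that $M_i\ge u$ and $M_j\ge u$.

By (\ref{pair}), the pairs with $|i-j|\le T^\beta$ contribute at most $T^{d(1+\beta-2/(1+\varrho))+o(1)}$. This tends to zero for small $\beta>0$.

For the other pairs, {\bf A2} gives $\varrho_{ij}=o(u^{-2})$ uniformly. Add $N_i/u$ and $N_j/u$ to the two blocks, where $N_i,N_j$ are independent standard normal variables. Compare the result with two independent blocks to which a common $N/u$ has been added. The covariances within blocks agree, and those between blocks are larger in the second model. By Slepian's inequality and inclusion--exclusion,
$$p_{ij}/4\le\E\,w(u-N/u)^2\le Cw^2 .$$
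The last step uses $w(u-y/u)\le w\,\Psi(u-y/u)/\Psi(u)\le e^{2y}w$ for $y\ge0$. These pairs thus contribute $o(T^{2d}w^2)=o(1)$ to (\ref{Ber}).

Let $T\to\infty$, then $h\to0$, then $\eta\to0$. We obtain $P(M(T)\le u)\to\exp(-e^{-x})$. The convergence is uniform in $x$ because the limit is a continuous distribution function. \hfill$\Box$

\subsection{Proof of Propositions 3.1 and 3.2}

\textbf{Proof of Proposition 3.1:} Assumption {\bf A1} holds with $\alpha=d+1+2\nu$, so $\gamma=d+3+2\nu>n$. The covariance decays exponentially, which gives {\bf A2}. For $e^{-|x|}$ in the plane we have $\alpha=4$, $c=2\pi$, $c_4=1/\pi$ and $\theta=1/7$. The displayed formula follows from (\ref{hom}).

Let $K$ have area in $[a,b]$ and diameter $s$. It lies in a strip of width $2b/s$, so $\sigma^2(K)\le C/s$. It is covered by $Cs$ unit squares, so $\sigma^2(K)\ge1/(Cs)$ by the Cauchy--Schwarz inequality. By H\"older's inequality and Theorem \ref{A4},
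$$\int\kappa^{2/7}dS\le\Big(\int\kappa^{1/3}dS\Big)^{6/7}S(\partial K)^{1/7}\le Cs^{1/7},$$
and ellipses attain this order. Hence $J(K)\le Cs^{2/7}$ always, and $J(K)\ge s^{2/7}/C$ for ellipses. For large $\rho$, the body $\rho D$ contains an ellipse of area $a$ with diameter of order $\rho$. Both assertions follow. \hfill$\Box$

\medskip
\textbf{Proof of Proposition 3.2:} Assumption {\bf A1} holds with $\alpha=2H$ in (i) and $\alpha=3$ in (ii). Away from the origin the covariance kernel is a multiple of $|x|^{\alpha-1-d}$, so {\bf A2} holds. It remains to compare ellipses in (i).

The functional $J$ is invariant under translations and dilations. Let $B$ be the unit disc and $A$ a positive definite matrix with determinant one. Put $q(e)=|Ae|^{1-\alpha}$, and let $\langle\cdot\rangle$ denote the average over unit vectors $e$. The ellipse $AB$ has arclength element $|Ae|\,de$ and curvature $|Ae|^{-3}$, so $\int\kappa^{\alpha\theta}dS=2\pi\langle q^\theta\rangle$. A change of variables in the spectral integral gives $\sigma^2(AB)=\sigma^2(B)\langle q\rangle$. Thus
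$$J(AB)/J(B)=\langle q^\theta\rangle/\langle q\rangle^\theta .$$
By Jensen's inequality this is less than one unless $\alpha=1$ or $A=I$. \hfill$\Box$

\section{Appendix}

Besides the inequalities of Slepian, Sudakov--Fernique and Dudley, we use the following results. The $\eps$-entropy of a set is the logarithm of the least number of balls of radius $\eps$ that cover it.

\begin{theo}[Vitale 1996; Mourtada 2023, Theorem 4.1]\label{A1}
Let $Y,Y'$ be centered Gaussian processes on a finite set $A$. Then $\Lambda(Y,A)\le\E\max_AY$. If $\|Y(s)-Y(t)\|\le\|Y'(s)-Y'(t)\|$ for all $s,t$, then $\Lambda(Y,A)\le\Lambda(Y',A)$.
\end{theo}

\begin{theo}\label{A2}
Let $M$ be the a.s. finite supremum of countably many centered jointly Gaussian variables, and let $s^2>0$ be the supremum of their variances.

(i) $\E M<\infty$, and $P(M\ge\E M+x)\le e^{-x^2/(2s^2)}$ for $x\ge0$.

(ii) If $P(M>u)=\Psi(z)$, then $P(M>u+x)\le\Psi(z+x/s)$ for $x\ge0$.

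(iii) If all variances equal one, then $P(M>u)/\Psi(u)$ is nondecreasing on $\R$.
\end{theo}

Parts (i) and (ii) are the Gaussian concentration and isoperimetric inequalities; see Lifshits (1995). Part (iii) goes back to Ylvisaker (1968). For finitely many distinct variables with correlations $r_{ij}$, the density of the maximum at $x$ is the standard normal density times
$$\sum_iP\big(Z_j-r_{ij}Z_i\le(1-r_{ij})x\ \text{ for all }j\ne i\big).$$
This sum increases with $x$, and the countable case follows by a limit.

\begin{theo}[Bronshtein 1976; Kolmogorov and Tikhomirov 1959]\label{A3}
The compact convex subsets of a fixed ball of $\R^{n+1}$ have $\eps$-entropy at most $C\eps^{-n/2}$ in $d_H$. The same bound holds in the sup norm for uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^n$. A ball of $C^q([0,1]^k)$ has $\eps$-entropy at most $C\eps^{-k/q}$ in the sup norm.
\end{theo}

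\begin{theo}[see Schneider 2014]\label{A4}
Let $K\in\cK$. Near almost every $x\in\partial K$, the boundary is the graph over its tangent plane of a function $\frac12y^\top Q_xy+o(|y|^2)$ with $Q_x\ge0$. Moreover $\int_{\partial K}\det(I+Q_x)\,dS<\infty$. In the plane, $(\int_{\partial K}\kappa^{1/3}dS)^3\le8\pi^2|K|$.
\end{theo}

\end{document}
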